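# Storage Redundancy in Distributed Index Coding over the Adder Channel and the Price of Linear Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ sources that store a set of messages so that any $m$ of them can rebuild all the data. All $K$ sources then serve a known index coding instance over the binary adder multiple access channel (MAC). How much rate is gained if every $m$ sources together hold $\rho$ nats per channel use more than an MDS code requires?

For linear storage codes with arbitrary channel encoders, we bound the capacity region by a multiple of the centralized region. The factor is given by reverse water-filling on the sequence $1/(t(t+1))$. On instances where linear index codes are optimal, unequal repetition attains this factor to within an absolute additive constant for all $2\le m\le K$ and all $\rho$. The gap vanishes as $K\to\infty$ with $m/K$ bounded away from zero and $\rho=o(K)$.

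In the same limit, nonlinear storage is strictly better for every fixed $\rho>0$. If $\rho\to\infty$ as well, we also determine the factor for arbitrary storage. On the instances above, the price of linearity then tends to exactly one bit per channel use.

## I. Introduction

Redundancy in distributed storage is usually provided so that data survives node failures. When the nodes share a transmission medium, it has a second use: sources with related contents can send correlated signals.

Sadeghi [1] studied index coding from distributed sources over the binary adder MAC and compared several placements. Striping over three sources achieves the centralized capacity region multiplied by 1.81 bits. A $(3,2)$ MDS code, which takes 50% more space, achieves the same factor. These achievability results suggest the following question.

- What is the largest index coding rate that a given amount of storage can support, if a given number of failures must be tolerated?

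All the placements in [1], including repetition, striping, MDS coding and precoded composite messages, are linear. We therefore also ask:

- Which linear storage code gives the highest rates?
- How much is lost by insisting on linear storage?

Theorems 1 and 2 give inner and outer bounds for linear and for arbitrary storage, and Theorem 3 identifies where they meet. For example, let $\kappa=m/K$ stay bounded away from zero, and let the excess $\rho$ over MDS storage satisfy $\rho\to\infty$ and $\rho=o(K)$. If linear index codes are optimal for the instance, the best factors in nats are
$$\tfrac12\ln\frac{\pi eK\rho}{4\kappa}+o(1)\quad\text{(linear storage)},\qquad \tfrac12\ln\frac{\pi eK\rho}{\kappa}+o(1)\quad\text{(arbitrary storage)}.$$

The closest earlier work concerns the multiple access diamond network, which is our model with one message and $m=K$. Saeedi Bidokhti and Kramer [2] found its capacity for two relays and the binary adder MAC. With Shamai [3], they treated any number of relays by Marton coding and an Ozarow-type converse, and these bounds meet in certain Gaussian regimes.

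Our work differs in three ways. First, we give a converse for the whole class of linear storage codes, together with a matching scheme. We know of no earlier result of this kind. Second, we impose erasure protection and show how it can share storage with cooperation. Third, our converse for arbitrary storage integrates along a continuum of auxiliary channels, which makes it asymptotically tight for many sources in the regimes of Theorem 3.

Noorzad, Effros and Langberg [4] showed that coordinating codewords can far outperform forwarding message bits at small cooperation rates. Hachem, Niesen and Diggavi [5] obtained beamforming gains from duplicated transmitter caches. Later work on distributed index coding, such as [6], uses orthogonal links and uncoded placements, so this kind of cooperation does not arise there.

## II. Problem Formulation and Background

Logarithms are natural unless bits are mentioned. There are $N$ independent messages $M_j$, uniform on finite sets $\mathcal M_j$. Write $M=(M_1,\dots,M_N)\in\mathcal M$. Receiver $j$ wants $M_j$ and knows $M_{\mathcal A_j}$.

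Fix $2\le m\le K$ and put $\kappa=m/K$. In a code of length $n$:

- Source $k$ stores a function $Z_k$ of $M$ taking at most $e^{ns}$ values. Any $m$ of the $Z_k$ determine $M$.
- Source $k$ sends a function $\mathbf X_k\in\{0,1\}^n$ of $Z_k$.
- Receiver $j$ estimates $M_j$ from $M_{\mathcal A_j}$ and the real sum $\mathbf Y=\sum_{k=1}^K\mathbf X_k$.

As with the precoded storage of [1], the code may depend on the sets $\mathcal A_j$. Its *excess* is
$$\rho_n=ms-\tfrac1n\ln|\mathcal M|\ge0 .$$
MDS storage has excess zero.

Let $\mathcal D(\rho)$ be the set of tuples $R$ for which some sequence of codes has $\frac1n\ln|\mathcal M_j|\to R_j$, vanishing error probability and $\limsup\rho_n\le\rho$.

Fix any finite field $\mathbb F_q$. The region $\mathcal D^{\rm lin}(\rho)$ is defined in the same way, except that the $\mathcal M_j$ are $\mathbb F_q$-vector spaces and the maps $M\mapsto Z_k$ are linear. The channel encoders and the decoders remain arbitrary.

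### A. Centralized Index Coding

Let $\mathcal C$ be the capacity region when a single source holds $M$ and broadcasts one nat per channel use. Let $\mathcal C^{\rm lin}\subseteq\mathcal C$ be the part achieved by $\mathbb F_q$-linear encoders. All four regions are closed, by a diagonal argument.

**Example 1.** The running example of [1] is $\{(1|4),(2|3,4),(3|1,2),(4|2,3)\}$, in the notation $(j|\mathcal A_j)$. By [7], its region $\mathcal C$ is
$$R_1+R_2\le1,\quad R_1+R_3\le1,\quad R_1+R_4\le1,\quad R_3+R_4\le1.$$
The maximal vertices are achieved by sending $M_1$, or $M_2+M_3$, or $M_2+M_4$, or the pair $(M_1+M_4,\ M_1+M_2+M_3)$. Hence $\mathcal C^{\rm lin}=\mathcal C$.

Both converses will use the following reduction.

**Lemma 1.** *If a sequence of codes achieves $R$ and $\liminf H(\mathbf Y)/n\le h$, where $h>0$, then $R\in h\,\mathcal C$.*

*Proof.* By Fano's inequality, $H(M_j|\mathbf Y,M_{\mathcal A_j})\le n\epsilon_n$ with $\epsilon_n\to0$. Take many independent copies of the $n$th code. A central source broadcasts a compression of the outputs and, for each $j$, a Slepian–Wolf bin index of the copies of $M_j$. Thus the rate tuple of the $n$th code lies in $(H(\mathbf Y)/n+N\epsilon_n)\,\mathcal C$. Now pass to the limit. ∎

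### B. Entropy Estimates

Let $\mathbf Y$ be a random vector in $\mathbb Z^n$, let $O$ be any observation, and put $V=\frac1nE\|\mathbf Y-E[\mathbf Y|O]\|^2$. The discrete maximum entropy bound [8] and Jensen's inequality give
$$\tfrac1nH(\mathbf Y|O)\le\tfrac12\ln\big(2\pi e(V+\tfrac1{12})\big).\tag{1}$$

We also use the standard estimate
$$H(\mathrm{Bin}(\nu,u))\ge\tfrac12\ln\big(2\pi e\,\nu u(1-u)\big)-\delta .\tag{2}$$
Here $\delta\ge0$ is bounded by an absolute constant and tends to zero as $\nu u(1-u)\to\infty$, by the local limit theorem. For $u=1/2$ one has $\delta=O(1/\nu)$; see [9].

Our factors are expressed through
$$\Lambda(v)=\tfrac12\ln\frac{\pi eKv}{2},$$
the entropy of a Gaussian variable whose variance is $v$ times that of $\mathrm{Bin}(K,1/2)$. Striping achieves the factor $\Lambda(1)+o(1)$.

## III. Rate Regions for Linear Storage

### A. A Water-Filling Problem

Let $S$ be a uniformly random $m$-subset of $[1:K]$. A symbol stored at $t$ sources has, on average, $c_t=E(|S\cap[1:t]|-1)^+$ superfluous copies in $S$. We have $c_1=0$. For $1\le t<K$, the cost of one more copy is
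$$w_t=c_{t+1}-c_t=\kappa\left(1-\binom{K-1-t}{m-1}\Big/\binom{K-1}{m-1}\right).$$
With $w_0=0$, this sequence is nondecreasing and concave. Setting $\kappa'=(m-1)/(K-1)$, we have
$$\kappa\big(1-(1-\kappa')^t\big)\le w_t\le\kappa\qquad(1\le t<K).\tag{3}$$

Put $\pi_t=1/(t(t+1))$ for $1\le t<K$ and $\pi_K=1/K$, so that $\sum_{t\ge u}\pi_t=1/u$. Define $v=v(\rho)$ by
$$\frac1v=\min\left\{\sum_{t=1}^K\pi_te^{-2d_t}\ :\ d_t\ge0,\ d_K=0,\ \sum_{t<K}w_td_t\le\rho\right\}.\tag{4}$$
The function $v$ is continuous and increasing, with $v(0)=1$ and $v<K$. The minimizer is the reverse water-filling solution
$$\pi_te^{-2d_t}=\min\{\pi_t,\theta w_t\}\qquad(t<K),\tag{5}$$
where $\theta$ is chosen to exhaust the budget $\rho$. In particular, $d_t$ is nonincreasing in $t$.

Let $T$ be the least $t$ with $d_t=0$. Then
$$\frac1v=\theta c_T+\frac1T,\qquad \frac T2\le v\le T.\tag{6}$$
For the lower bound on $v$, note that when $T\ge2$ we have $\theta c_T\le(T-1)\theta w_{T-1}\le(T-1)\pi_{T-1}=1/T$.

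### B. An Outer Bound

Consider a code with linear storage. Let $L_k\subseteq\mathcal M^*$ be the space of linear forms that source $k$ can evaluate. Define
$$\mu(\lambda)=|\{k:\lambda\in L_k\}|,\qquad W_t=\operatorname{span}\{\lambda:\mu(\lambda)>t\}.$$
Thus $W_1\supseteq\dots\supseteq W_K=\{0\}$. Let $O_t$ be the list of values at $M$ of the forms in $W_t$, and put
$$\bar d_t=\tfrac1nH(O_t)=\tfrac{\ln q}n\dim W_t,\qquad V_t=\tfrac1nE\|\mathbf Y-E[\mathbf Y|O_t]\|^2 .$$

**Lemma 2.** *Every code with linear storage satisfies*
$$\sum_{t<K}w_t\bar d_t\le\rho_n,\qquad \sum_{t=1}^K\pi_tV_t\le\frac K4 .\tag{7}$$

*Proof.* Choose a basis $\mathcal B$ of $W_1$ greedily, in order of decreasing $\mu$. Then $\{\lambda\in\mathcal B:\mu(\lambda)>t\}$ is a basis of $W_t$ for every $t$.

For an $m$-set $S$, the addition map $\bigoplus_{k\in S}L_k\to\mathcal M^*$ is onto, because these sources determine $M$. Its kernel therefore has dimension at most $n\rho_n/\ln q$. Its restriction to $\bigoplus_{k\in S}\operatorname{span}(\mathcal B\cap L_k)$ has a kernel of dimension
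$$\sum_{\lambda\in\mathcal B}\big(|\{k\in S:\lambda\in L_k\}|-1\big)^+ .$$
The average of this quantity over $S$ is $\sum_{\lambda\in\mathcal B}c_{\mu(\lambda)}=\sum_tw_t\dim W_t$. This proves the first inequality.

For the second, fix a nontrivial additive character $\chi$ of $\mathbb F_q$ and expand in the orthonormal functions $\chi(\lambda(M))$. The coefficient $\hat{\mathbf X}_k(\lambda)\in\mathbb C^n$ vanishes unless $\lambda\in L_k$. By the Cauchy–Schwarz inequality,
$$\|\hat{\mathbf Y}(\lambda)\|^2\le\mu(\lambda)\sum_k\|\hat{\mathbf X}_k(\lambda)\|^2 .$$
Conditional expectation given $O_t$ retains exactly the coefficients in $W_t$, so $nV_t=\sum_{\lambda\notin W_t}\|\hat{\mathbf Y}(\lambda)\|^2$. If $\lambda\notin W_t$, then $\lambda\ne0$ and $t\ge\mu(\lambda)$. Therefore
$$n\sum_t\pi_tV_t\le\sum_{\lambda\ne0,\ \mu(\lambda)\ge1}\frac{\|\hat{\mathbf Y}(\lambda)\|^2}{\mu(\lambda)}\le\sum_kE\|\mathbf X_k-E\mathbf X_k\|^2\le\frac{nK}4 .\qquad∎$$

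The Cauchy–Schwarz step is akin to the variance drop lemma of Madiman and Barron [10]. The weights $\pi_t$ allow it to be applied to all multiplicities at once.

Let $h=H(\mathbf Y)/n$. Since $H(\mathbf Y)\le H(O_t)+H(\mathbf Y|O_t)$, inequality (1) gives
$$e^{2h}e^{-2\bar d_t}\le2\pi e(V_t+\tfrac1{12}).\tag{8}$$
Average (8) with the weights $\pi_t$ and use (4) and (7). We obtain $e^{2h}\le2\pi e(\frac K4+\frac1{12})\,v(\rho_n)$, and hence
$$h\le\Lambda(v(\rho_n))+\frac1{6K}.\tag{9}$$

### C. An Achievable Region by Unequal Repetition

We arrange the sources in groups whose members send identical signals. The first step is to combine such repetition with erasure protection.

**Lemma 3.** *Take disjoint groups of sources with sizes $t(g)$. Suppose that rates $r_g$ are achievable on the MAC $y=\sum_gt(g)x_g$ with independent binary users. Then*
$$\Big(\sum_gr_g\Big)\mathcal C^{\rm lin}\subseteq\mathcal D^{\rm lin}\Big(\sum_gc_{t(g)}r_g\Big).$$

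*Proof.* Let $r=\sum_gr_g$, and take $0<r'<r$ and $R\in r'\mathcal C^{\rm lin}$. A linear index code for $R$ consists of $\ell\le nr'/\ln q$ linearly independent forms, which we call composite symbols.

Divide the transmission into $K!$ equal slots, one for each relabeling of the sources. In each slot, group $g$ stores and sends $\ell_g=\lfloor\ell r_g/(rK!)\rfloor$ fresh composite symbols, using a MAC code. The remaining symbols are bounded in number as $n\to\infty$, and are stored and sent separately at negligible cost. All receivers obtain the index codeword with probability tending to one.

By symmetry, each source holds the same number $a$ of the slot symbols, and each $m$-set holds the same number $b$ of distinct ones. Moreover,
$$ma-b=K!\sum_gc_{t(g)}\ell_g .$$

Let $D=\dim\mathcal M$. For each $m$-set, the common kernel of its $b$ symbols has dimension $D-b$. A random linear map $\Phi:\mathcal M\to\mathbb F_q^{D-b+K}$ is injective on all these kernels with probability at least $1-\binom Kmq^{-K}>0$.

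Fix such a map. Distribute $\Phi(M)$ among the sources with a $(K,m)$ Reed–Solomon code over an extension of $\mathbb F_q$. The storage is linear, and any $m$ sources determine $M$. Together they hold $ma+D-b+O_K(1)$ symbols of $\mathbb F_q$, which gives the stated excess. Finally let $r'\to r$. ∎

It remains to choose the groups. Take $d_t$ and $T$ from (5) and (6), and put
$$u_0=0,\qquad u_t=ve^{-2d_t},\qquad p_t=\frac{u_t-u_{t-1}}t .$$
Then $p_t\ge0$, $p_t=0$ for $t>T$, and $\sum_tp_t=\sum_t\pi_tu_t=1$. Ideally, a fraction $p_t$ of the sources would lie in groups of size $t$. We round this profile so that each size in use has many groups.

Let $\varepsilon=(v/K)^{1/4}$, and suppose first that $\varepsilon\le1/40$. Define sizes by $t_1=1$ and $t_{l+1}=\min\{T,\lceil(1+\varepsilon)t_l\rceil\}$, stopping at $t_J=T$. Put $t_{J+1}=T+1$. Then
$$t_{l+1}\le2t_l,\qquad t_{l+1}-1\le(1+\varepsilon)t_l,\qquad\sum_{l\le J}\sqrt{t_l/T}\le5/\varepsilon .$$
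Let $P_l=\sum_{t_l\le t<t_{l+1}}p_t$, and use
$$\nu_l=\left\lceil(1-20\varepsilon)\frac{KP_l}{t_l}+\varepsilon^{-2}\sqrt{T/t_l}\right\rceil$$
groups of size $t_l$. Since $T\le2v=2\varepsilon^4K$,
$$\sum_lt_l\nu_l\le(1-20\varepsilon)K+10T\varepsilon^{-3}\le K,\qquad\sum_l\frac1{\nu_l}\le5\varepsilon .\tag{10}$$
So there are enough sources. Unused sources send zero.

Let $B_l\sim\mathrm{Bin}(\nu_l,1/2)$ be independent, and set $Y_l=\sum_{i\le l}t_iB_i$ and $\sigma_l=\sum_{i\le l}t_i^2\nu_i$. Then
$$\sigma_l\ge\frac{1-20\varepsilon}{1+\varepsilon}Ku_t\qquad(t_l\le t<t_{l+1}).\tag{11}$$

For $l\ge2$, the best affine estimate of $B_l$ from $Y_l$ has mean square error $\nu_l\sigma_{l-1}/(4\sigma_l)$. By (1) and (2),
$$\begin{aligned}H(Y_l)-H(Y_{l-1})&=H(B_l)-H(B_l|Y_l)\\&\ge\tfrac12\ln\frac{\sigma_l}{\sigma_{l-1}}-\tfrac12\ln\Big(1+\frac{\sigma_l}{3\nu_l\sigma_{l-1}}\Big)-O(1/\nu_l).\end{aligned}$$
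Here $\sigma_l/(\nu_l\sigma_{l-1})=1/\nu_l+t_l^2/\sigma_{l-1}\le1/\nu_l+4/\nu_{l-1}$. Sum these inequalities, apply (2) to $Y_1$, and use (10) and (11). For an absolute constant $A_0$, we get
$$H(Y_l)\ge\Lambda(v)-d_t-A_0\varepsilon\qquad(t_l\le t<t_{l+1}).\tag{12}$$

Take the corner point of the group MAC at which larger groups are decoded first. There, the groups of size at most $t_l$ have total rate $H(Y_l)$. Let $r=\Lambda(v)-A_0\varepsilon$, which we may assume positive. By (12), $r\le H(Y_J)$.

Reduce the rates, beginning with the largest groups, until their sum is $r$. For $t_l\le t<t_{l+1}$, the groups of size greater than $t$ now carry rate $(r-H(Y_l))^+\le d_t$. Hence
$$\sum_gc_{t(g)}r_g=\sum_tw_t\sum_{g:\,t(g)>t}r_g\le\sum_tw_td_t=\rho,$$
and Lemma 3 gives $r\,\mathcal C^{\rm lin}\subseteq\mathcal D^{\rm lin}(\rho)$.

Suppose now that $\varepsilon>1/40$. If $K\ge40^4$, apply the construction at the smaller excess for which $v=K/40^4$. This loses only an absolute constant, because $v(\rho)<K$. If $K<40^4$, then $\Lambda(v)$ is itself bounded by an absolute constant.

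Together with (9) and Lemma 1, this proves the following theorem.

**Theorem 1 (Linear Storage).** *There is an absolute constant $A$ such that, for every instance, every field, all $2\le m\le K$ and all $\rho\ge0$,*
$$\Big(\Lambda(v)-A(v/K)^{1/4}\Big)^+\mathcal C^{\rm lin}\ \subseteq\ \mathcal D^{\rm lin}(\rho)\ \subseteq\ \Big(\Lambda(v)+\frac1{6K}\Big)\mathcal C,$$
*where $v=v(\rho)$ is given by (4).*

## IV. Rate Regions for Arbitrary Storage

Let $\psi(x)=\frac12(x-1-\ln x)$, and let $\omega\ge1$ solve $\psi(\omega)=\rho$. The role of $v$ is now played by
$$v_-=1+\frac{\omega-1}\kappa,\qquad v_+=\frac\omega\kappa .$$

### A. An Outer Bound

Without linearity there are no subspaces to reveal. Instead, we reveal the channel output gradually through Gaussian noise. The starting inequality is of the Ozarow type used in [2], [3]. Reducing covariance through Gaussian observations is also the idea behind Eldan's measure decompositions [11].

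Let $O_\tau=\sqrt\tau\,\mathbf Y+\Xi$, where $\Xi$ is an independent standard Gaussian vector. Put
$$h=\tfrac1nH(\mathbf Y),\qquad\iota(\tau)=\tfrac1nI(\mathbf Y;O_\tau),\qquad V(\tau)=\tfrac1nE\|\mathbf Y-E[\mathbf Y|O_\tau]\|^2 .$$
For each $m$-set $S$ we have $\sum_{k\in S}H(Z_k|O_\tau)\ge H(M|O_\tau)$. Therefore
$$n\rho_n\ge\sum_{k\in S}H(Z_k)-H(M)\ge\sum_{k\in S}I(\mathbf X_k;O_\tau)-I(\mathbf Y;O_\tau).$$
Averaging over $S$ gives
$$\rho_n\ge\frac\kappa n\sum_{k=1}^KI(\mathbf X_k;O_\tau)-\iota(\tau).\tag{13}$$

The I-MMSE identity [12] states that $\iota'=V/2$. Apply it also conditionally on $\mathbf X_k$, and use $I(\mathbf X_k;O_\tau)=I(\mathbf Y;O_\tau)-I(\mathbf Y;O_\tau|\mathbf X_k)$. This yields
$$\frac d{d\tau}I(\mathbf X_k;O_\tau)=\tfrac12E\|\Delta_k\|^2,\qquad\Delta_k=E[\mathbf Y|O_\tau,\mathbf X_k]-E[\mathbf Y|O_\tau].$$
Since $\|\mathbf X_k-\frac12\mathbf 1\|^2=n/4$,
$$nV=\sum_kE\langle\Delta_k,\mathbf X_k-\tfrac12\mathbf 1\rangle\le\Big(\frac{nK}4\sum_kE\|\Delta_k\|^2\Big)^{1/2}.$$
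So the right side of (13), which vanishes at $\tau=0$, has derivative at least $(4\kappa V/K-1)\iota'$.

Define
$$z(\tau)=\frac{\kappa\,e^{2(h-\iota(\tau))}}{2\pi e(K/4+1/12)} .$$
By (1), $z\le\kappa(V+\frac1{12})/(\frac K4+\frac1{12})$. Hence $z-1\le4\kappa V/K-1$ whenever $z\ge1$. Also $\iota'=-z'/(2z)$, and $z$ decreases to a limit below one because $\iota(\tau)\to h$.

If $z(0)>1$, evaluate (13) at the point where $z=1$:
$$\rho_n\ge\int_1^{z(0)}\frac{z-1}{2z}\,dz=\psi(z(0)).$$
In all cases, then, $z(0)\le\omega(\rho_n)$, and so
$$h\le\Lambda(v_+(\rho_n))+\frac1{6K}.\tag{14}$$

### B. An Achievable Region by Dependent Codewords

We use Marton-type codebooks, as in [3]. The additional step is to design the parity so that only the dependence among $m$ inputs is charged to the excess. Write $X^t=(X_1,\dots,X_t)$.

**Lemma 4.** *Let $X_1,\dots,X_K$ be conditionally i.i.d. Bernoulli$(U)$ given $U$. Let $Y=\sum_kX_k$ and $G=H(Y)>0$. Then*
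$$G\,\mathcal C\subseteq\mathcal D\big(m\ln2-H(X^m)\big).$$

*Proof.* Put $\beta=H(X^K|Y)/K<\ln 2$. By exchangeability, $H(X_{t+1}|X^t,Y)$ is nonincreasing in $t$, so
$$H(X^K|X^t,Y)\le(K-t)\beta .\tag{15}$$
Also $H(X_{t+1}|X^t)\ge H(X^K|U)/K\ge H(X^K|U,Y)/K=\beta$. Hence
$$F_t:=H(X^K|X^t)-(K-t)\beta=G-H(X^t)+t\beta$$
is nonincreasing in $t$.

*Codebooks.* Fix a small $\delta>0$ and let $b=\ln2-\beta-\delta$. Give each source $\lfloor e^{nb}\rfloor$ independent uniform binary words. Fix joint types converging to the law of $X^K$, and call a tuple of indices *typical* if its words have the chosen type. The expected number of typical tuples is $e^{n(G-K\delta)+o(n)}$.

Condition on a given tuple being typical. Consider the typical tuples that agree with it in exactly $t$ positions. By counting conditional types, their expected number is at most $e^{nF_t+o(n)}$. For $t<K$, the expected number that also give the same channel output is at most
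$$\exp\{n[(K-t)(b-\ln2)+H(X^K|X^t,Y)]+o(n)\}\le e^{-n\delta+o(n)},$$
by (15).

Call a typical tuple *good* if it satisfies two conditions:

- no other typical tuple gives the same output;
- at most $e^{n(F_m+\delta)}$ typical tuples agree with it in $m$ or more positions.

By Markov's inequality, a typical tuple is good with conditional probability tending to one. So for large $n$, some codebooks have at least $2Q$ good tuples, where $Q=\lfloor e^{nG'}\rfloor$ and $G'=G-(K+1)\delta$.

*Transmission.* Let $R\in G'\mathcal C$ with $\sum_jR_j\ge G'$. Take a centralized index code for $R$ with $Q$ codewords. Split the preimages of the codewords into pieces of size at most $\lceil|\mathcal M|/Q\rceil$, using at most $2Q$ pieces in all. Assign distinct good tuples to the pieces.

Source $k$ stores the $k$th index of the tuple assigned to $M$, and sends the corresponding word. The output identifies the piece, and hence the index codeword.

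*Erasure protection.* Join two elements of $\mathcal M$ by an edge if their tuples agree in at least $m$ positions. Greedy coloring of this graph uses at most
$$\exp\Big\{n\Big(F_m+\delta+\sum_jR_j-G'\Big)+o(n)\Big\}$$
colors. Distribute the color of $M$ with a $(K,m)$ Reed–Solomon code. Any $m$ sources know the color and $m$ indices, and these determine $M$. The excess is at most
$$mb+F_m+\delta-G'+o(1)=m\ln2-H(X^m)+(K+2-m)\delta+o(1).$$

Tuples with $\sum_jR_j<G'$ are obtained by adding idle channel uses, since $\mathcal C$ contains all nonnegative tuples with sum one. Let $\delta\to0$. ∎

We now choose $U$. If $\rho=0$, take $U=1/2$ and use (2). Otherwise put
$$a_0=\frac{\omega-1}m=\frac{v_--1}K,\qquad a=\frac{a_0}{1+2a_0},\qquad U\sim\mathrm{Beta}\Big(\frac1{2a},\frac1{2a}\Big).$$

To bound the excess, let $\Sigma_i=\sum_{k\le i}(2X_k-1)$. Then
$$\zeta_i:=E[2X_{i+1}-1|X^i]=\frac{a\Sigma_i}{1+ai}.$$
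The bounds $E(2U-1)^2\le a$ and $E(2U-1)^4\le3a^2$ give $E\Sigma_i^2\le i(1+ai)$ and $E\Sigma_i^4\le3i^2(1+ai)^2$.

A sign with mean $\zeta$ has entropy at least $\ln2-\zeta^2/2-\zeta^4/3$. By the chain rule,
$$m\ln2-H(X^m)\le\frac{1+2a}2\sum_{i=0}^{m-1}\frac{a^2i}{1+ai}\le(1+2a)\psi(1+am)\le\psi(1+a_0m)=\rho .$$
The second inequality compares the sum with an integral. The third uses the convexity of $\psi$ and $(1+2a)a\le a_0$.

To bound the rate, note that the minimum mean square error of $U$ given $Y$ is $\operatorname{Var}(U)/(1+Ka)$. Writing $\mathsf h$ for differential entropy, we get
$$I(U;Y)\ge\tfrac12\ln(1+Ka)+\big[\mathsf h(U)-\tfrac12\ln(2\pi e\operatorname{Var}U)\big].$$

Let $v_-/K\to0$, so that $K\to\infty$ and $a\to0$. By Stirling's formula, both the bracket and $E\ln(4U(1-U))$ tend to zero. Since $U\to1/2$ in probability, (2) gives $H(Y|U)\ge\Lambda(1)-o(1)$. Finally, $1+Ka\ge v_-/(1+2a_0)$. Thus
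$$H(Y)=H(Y|U)+I(U;Y)\ge\Lambda(v_-)-o(1).$$

Combining this with Lemma 4, (14) and Lemma 1 gives our second result.

**Theorem 2 (Arbitrary Storage).** *There is a universal function $\eta$, with $\eta(x)\to0$ as $x\to0$, such that for every instance, all $2\le m\le K$ and all $\rho\ge0$,*
$$\big(\Lambda(v_-)-\eta(v_-/K)\big)^+\mathcal C\ \subseteq\ \mathcal D(\rho)\ \subseteq\ \Big(\Lambda(v_+)+\frac1{6K}\Big)\mathcal C .$$

### C. The Price of Linearity

We first compare $v$ with $v_-$. For $\rho>0$, (5) gives $d(1/v)/d\rho=-2\theta$. By (6) and the inequality of arithmetic and geometric means, $1/v^2\ge4\theta c_T/T$. Concavity of $w_t$ gives $c_T\ge Tw_{T-1}/2$. Using (3) and $v\le T$, we obtain
$$\frac{d\rho}{dv}=\frac1{2\theta v^2}\ge w_{T-1}\ge\frac{\kappa\kappa'(v-1)}{1+\kappa'(v-1)}\ge\frac{2\kappa'}\kappa\,\frac d{dv}\psi\big(1+\kappa(v-1)\big).$$
Integration yields
$$v(\rho)\le v_-\Big(\frac\kappa{2\kappa'}\,\rho\Big).\tag{16}$$
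Since $2\kappa'>\kappa$, we have $v<v_-$ for every $\rho>0$.

Now let $K\to\infty$ with $\kappa$ bounded away from zero and $\rho=o(K)$. Then $v\le v_-\le v_+=O(1+\rho)$, so the error terms in Theorems 1 and 2 vanish. Also $\kappa/\kappa'\to1$. For fixed $\rho>0$, (16) therefore keeps $v_-/v$ bounded away from one. The ratio $v_+/v_-=\omega/(\omega-1+\kappa)$ tends to one if $\rho\to\infty$ or $\kappa\to1$.

Finally, suppose that $\rho\to\infty$. Then $\omega\sim2\rho$. To evaluate $v$, put $\theta=1/(\kappa x^2)$ with $x\to\infty$ and $x=o(K)$. By (3), $w_t/\kappa$ is bounded away from zero and tends uniformly to one as $t\to\infty$. Hence (5) gives
$$\frac1v\sim\frac1x+\sum_{t>x}\frac1{t(t+1)}\sim\frac2x,\qquad\rho\sim\kappa\sum_{t\le x}\ln\frac xt\sim\kappa x .$$
As $\rho$ is monotone in $x$, it follows that $v\sim\rho/(2\kappa)$.

Say that a region *has factor* $\gamma+o(1)$ if it lies between $(\gamma-o(1))\mathcal C$ and $(\gamma+o(1))\mathcal C$. We have proved the following.

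**Theorem 3 (Many Sources).** *Let $K\to\infty$ with $\kappa=m/K$ bounded away from zero and $\rho=o(K)$.*

1. *If $\mathcal C^{\rm lin}=\mathcal C$, then $\mathcal D^{\rm lin}(\rho)$ has factor $\Lambda(v)+o(1)$.*
2. *If $\rho\to\infty$ or $\kappa\to1$, then for every instance $\mathcal D(\rho)$ has factor $\Lambda(\omega/\kappa)+o(1)$.*
3. *If $\rho>0$ is fixed, then for every instance the factor achieved by arbitrary storage exceeds the outer bound for linear storage by an amount bounded away from zero.*
4. *If $\rho\to\infty$, then $\Lambda(v)=\Lambda(\rho/(2\kappa))+o(1)$ and $\Lambda(\omega/\kappa)=\Lambda(2\rho/\kappa)+o(1)$. Linear storage thus loses at least $\ln2-o(1)$ in the factor on every instance, and exactly $\ln2+o(1)$ if $\mathcal C^{\rm lin}=\mathcal C$.*

## V. Examples and Insights

**Example 2 (No erasure protection).** Let $m=K$, so that $w_t=1$. At the water level $\theta=\pi_T$ with $T<K$,
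$$v=\frac{T+1}2,\qquad\rho=\frac12\ln\frac{(T(T+1))^T}{T!\,(T+1)!},\qquad p_1=\dots=p_T=\frac1T .$$
The ideal linear code therefore devotes equally many sources to groups of each size $1,2,\dots,T$. For fixed $T$ and large $K$, almost all the information travels through the groups of size one and is not repeated.

If $\mathcal C^{\rm lin}=\mathcal C$, then as $K\to\infty$ the least excess needed for a given gain over striping is as follows. All entries are in bits per channel use.

| Gain in the factor | Excess, linear storage | Excess, arbitrary storage |
|---|---|---|
| 0.5 | 1.79 | 0.22 |
| 1 | 6.53 | 1.16 |
| 2 | 39.1 | 8.82 |

The same tools apply to the small network of [1].

**Example 3 (Three sources, one failure).** Take the instance of Example 1 with $K=3$ and $m=2$. Then $w_1=1/3$, and Lemma 2 gives
$$\bar d_1\le3\rho_n,\qquad\tfrac12V_1+\tfrac16V_2+\tfrac13V_3\le\tfrac34,\qquad V_1\le V_2\le V_3 .\tag{17}$$

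Put $\gamma=\frac12\ln3$. On $\{0,1,2,3\}$, the weights $e^{-\gamma(y-3/2)^2}$ are proportional to $\binom3y$. Moving their center by $x$ multiplies their sum by $e^{-\gamma x^2}\cosh^3(\gamma x)$, which is at most one because $3\gamma<2$. By Gibbs' inequality, every $Y$ on this set satisfies
$$H(Y)\le H(\mathrm{Bin}(3,\tfrac12))+\gamma\big(\operatorname{Var}Y-\tfrac34\big).$$

Apply this to each output symbol conditionally on $O_1$. Since $V_1\le3/4$, we get $H(\mathbf Y)/n\le H(\mathrm{Bin}(3,\frac12))+3\rho_n$. Lemmas 1 and 3 then give
$$\mathcal D^{\rm lin}(0)=H(\mathrm{Bin}(3,\tfrac12))\,\mathcal C .$$
So the factor of 1.81 bits in the last example of [1] is optimal among linear storage codes with zero excess.

**Example 4 (Full cooperation).** In the same network, no factor can exceed 2 bits. Take $U$ uniform on $[0,1]$ in Lemma 4. Then $Y$ is uniform and $\Pr(X_1\ne X_2)=1/3$. The factor of 2 bits is therefore reached with excess $\frac53-\log_23\approx0.082$ bit. At the symmetric point, where the sum rate is 4 bits, this is about 2% more storage than an MDS code needs.

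For linear storage to reach this point, Lemma 1 requires $H(\mathbf Y)/n\to\ln4$. Almost all output symbols are then nearly uniform, so $V_3\to5/4$, and (17) forces $\limsup V_1\le1/2$. By (8) and (17), the excess is at least
$$\tfrac13\Big(2-\tfrac12\log_2\tfrac{7\pi e}6\Big)>0.113\text{ bit}.$$
Linear storage is thus strictly suboptimal already with three sources.

**Remark 1.** Two cases remain open in the limit of Theorem 3. For arbitrary storage with bounded $\rho$ and $\kappa$ bounded away from one, our bounds differ by $\frac12\ln(v_+/v_-)\le\frac12\ln(1/\kappa)$. For linear storage on instances with $\mathcal C^{\rm lin}\ne\mathcal C$, the outer bound holds, but we have not shown that it is achievable.
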